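# Minimax Nonparametric Classification by Likelihood: Adaptation When Probabilities Approach Zero or One

Claude

*Autonomous unpublished manuscript*

**Abstract**—Yang (1999) bounded the risk of a penalized likelihood estimator of a conditional probability by an index of resolvability, times a factor that diverges as the models approach 0 or 1. He asked whether this factor reflects the true behavior of the estimator. We show that the deterioration is real. With spline models and $\alpha$-smooth targets in dimension $d$, the classifier has worst-case rate $n^{-\alpha/(2\alpha+2d)}$ up to logarithms, which is polynomially slower than minimax. We then identify a property of the model list that removes the defect. If every member can be corrected at a bounded additional description length, a randomized likelihood criterion satisfies a resolvability bound with no such factor, for every target and every feature distribution. The bound also holds region by region. Deep ReLU networks have the property. Hence one network drawn from a tempered cross-entropy posterior is minimax up to logarithms for estimation and for classification, and adapts to smoothness, interaction order, margin and location.

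**Index Terms**—Cross-entropy, deep neural networks, minimax adaptive estimation, model selection, nonparametric classification, resolvability, tempered posterior.

## I. Introduction

### A. Likelihood Near the Boundary

We observe independent pairs $Z_i=(X_i,Y_i)$, $1\le i\le n$, where $X_i$ has law $P$ and the binary label $Y_i$ equals 1 with conditional probability $f(X_i)$. In [1], Yang estimates $f$ by penalized maximum likelihood over a list of models. His risk bound is an index of resolvability [4] divided by the squared distance of the model from the values 0 and 1. He leaves open what happens when $f$ approaches those values, and suggests that the divergence mainly comes from the analysis. His adaptation results avoid the issue by replacing about half of the labels with coin flips.

The question concerns a standard way of fitting classifiers, since the negative log-likelihood is the cross-entropy loss. General analyses of likelihood methods pass through the Kullback–Leibler or Hellinger loss [3]–[7], or keep the probabilities away from the boundary [8]. For $\alpha$-smooth probabilities on $[0,1]^d$ that may vanish, the optimal Kullback–Leibler rate is $n^{-\alpha/(\alpha+d)}$ up to logarithms [9], [10]. This yields the classification rate $n^{-\alpha/(2\alpha+2d)}$, which is the bound obtained for deep networks in [10]. The faster rates in [11] require a condition on how often the probabilities are small.

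In contrast, the minimax rates are $n^{-2\alpha/(2\alpha+d)}$ for squared $L_2$ loss and $n^{-\alpha/(2\alpha+d)}$ for classification [2]. We study when likelihood methods close this gap.

### B. Editing for Flexibility

Theorem 1 answers Yang's question for his spline models: the slower rate is the true one. A region of small probabilities forces the criterion to choose a fine grid, and the fit on that grid is too noisy where $f$ is near $1/2$.

Theorem 2 shows that the likelihood itself need not be changed. Suppose that any member of the list can be moved toward a function $u$ by adding $K$ to its description length. Then a draw from a tempered posterior has squared error at most a constant times $\|f-u\|^2+(K+1)(\log n)/n$. The complexity of the selected function does not appear, although it may be much larger than $K$.

Theorem 3 applies this to deep networks. It also gives local rates that require nothing of $f$ outside a neighborhood of the point of interest. We know of no earlier bound of this kind for a network fitted by one global likelihood. Theorem 4 proves the classification bound for every fixed fractional power of the likelihood.

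Several ideas come from earlier work.

- A posterior that is optimal in one loss can be suboptimal in another [12], [13]. Local adaptation has been proved for tree and wavelet priors using their explicit structure [14].
- Błasiok et al. [15], [16] compare a loss-minimizing network with a slightly larger, post-processed one to deduce calibration properties. We borrow that comparison.
- We also use the stability of exponential weights [17] and the leave-one-out argument [18].

The new step is to bound the cost of leaving out an observation, at each $x$, by a small fraction of the error at that same $x$.

The global minimax rates can be reached by other means, such as least squares or the altered labels of [1]. Our subject is the Bernoulli likelihood of the original data. The positive results concern sampling, and Section III-C shows that Theorem 2 is false for the posterior mode. We make no claim about computation or about the untempered posterior.

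## II. Method of Estimation

### A. Losses

Let $n\ge3$ and $L=\lceil\log n\rceil$. Write $\sigma(z)=1/(1+e^{-z})$, and let $[t]_a^b$ be $t$ clipped to $[a,b]$. The norm of $L_2(P)$ is $\|\cdot\|$. The signs $\lesssim$ and $\approx$ mean inequality and equality up to constants and powers of $L$.

For a set $A$, put
$$H_A(f,g)=\int_A\Big\{(\sqrt f-\sqrt g)^2+(\sqrt{1-f}-\sqrt{1-g})^2\Big\}\,dP,$$
and let $D_A(f\|g)$ be the integral over $A$ of the Bernoulli Kullback–Leibler divergence. We omit $A$ when it is the whole space. Recall that
$$\int_A(f-g)^2dP\le H_A(f,g),\qquad D_A(f\|g)\le\int_A\frac{(f-g)^2}{g(1-g)}\,dP. \tag{1}$$
The plug-in classifier $1\{\hat f\ge1/2\}$ has regret
$$r(f;\hat f)=E\int|2f-1|\,1\big\{1\{\hat f\ge\tfrac12\}\ne1\{f\ge\tfrac12\}\big\}\,dP\le2\big(E\|\hat f-f\|^2\big)^{1/2}. \tag{2}$$

### B. Spline Models

For $k=(\mathbf m,\mathbf q,j)$, consider tensor-product splines on $[0,1]^d$ with $m_i$ equal intervals and order $q_i$ on axis $i$. Model $k$ consists of those with values in $[1/j,1-1/j]$, where $j\ge3$. Its dimension is $d_k=\prod_i(m_i+q_i-1)$. We take all models with $\max_iq_i\le L$ and $d_k\le n$, so every fixed model eventually belongs to the list.

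Yang's criterion selects the $k$ that minimizes
$$-(\text{maximized log-likelihood in model }k)+\lambda_kd_k+9.49\,C_k. \tag{3}$$
Here $C_k$ is the length of his logarithmic code for the integers in $k$. His smallest admissible coefficient is $\lambda_k=4.75\log j+c(\mathbf q)$. We allow this value, or any larger one within a fixed power of $L$ of it. For uniform $P$, the proof of [1, Theorem 1], based on [3, Theorem 1], gives
$$EH(f,\hat f)\le2657\inf_k\Big\{\inf_{g\in\text{model }k}D(f\|g)+\frac{\lambda_kd_k+9.49\,C_k}{n}\Big\}. \tag{4}$$

### C. A Randomized Selection Criterion

Now let the feature space be arbitrary. A list is a jointly measurable family of logits $z_\theta(x)\in[-L,L]$, $\theta\in\Theta$, with a probability measure $\pi$ on $\Theta$. Put
$$g_\theta=\sigma(z_\theta),\qquad \ell_\theta(x,y)=y\log g_\theta(x)+(1-y)\log(1-g_\theta(x)).$$
For $\lambda>1$, the estimator is $\hat f=g_{\hat\theta}$, where $\hat\theta$ is drawn from
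$$\pi_n(d\theta)\propto\exp\Big(\lambda^{-1}\sum_{i=1}^n\ell_\theta(Z_i)\Big)\pi(d\theta). \tag{5}$$
Expectations include this draw.

For a countable list, this is penalized maximum likelihood with a randomized penalty. Indeed, let $C_\theta=-\log\pi(\theta)$, and let $\xi_\theta$ be independent standard exponential variables. Then the minimizer of
$$-\sum_i\ell_\theta(Z_i)+\lambda(C_\theta+\log\xi_\theta)$$
has law (5).

### D. Edits and Their Complexity

An *edit* consists of a measurable function $u$ with values in $[0,1]$ and a measurable family of odd, nondecreasing, 1-Lipschitz functions $\omega_x:\mathbb R\to\mathbb R$. Its complexity $K(u,\omega)$ is the infimum of those $K$ for which some measurable $T:\Theta\to\Theta$ satisfies
$$\pi\circ T^{-1}\le e^K\pi \tag{6}$$
and
$$\Big|z_{T\theta}(x)-\big[z_\theta(x)+\omega_x(u(x)-g_\theta(x))\big]_{-L}^{L}\Big|\le\frac1n\quad\text{for all }\theta,x. \tag{7}$$
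For a countable list, (6) holds if $T$ is injective and $C_{T\theta}\le C_\theta+K$.

We use two kinds of edit.

- For a function $v$ with values in $[0,1]$, $K_v(u)$ is the complexity when $\omega_x(t)=[t]_{-v(x)}^{v(x)}$.
- For $\varepsilon>0$, $K^\varepsilon(u)$ is the complexity when $\omega_x(t)=t-[t]_{-3\varepsilon}^{3\varepsilon}$.

## III. Main Results

### A. The Exact Exponent for Spline Selection

For an integer $\alpha\ge1$, let $\mathcal H(\alpha,U)$ contain the functions $f:[0,1]^d\to[0,1]$ whose partial derivatives of order at most $\alpha$ are continuous and bounded by $U$. Set $\delta_n=n^{-\alpha/(\alpha+d)}$.

**Theorem 1.** Let $P$ be uniform, and let $U$ exceed a constant depending on $\alpha$ and $d$. Select a spline model by any rule, and let $\hat f$ be a maximum likelihood estimator in it. If
$$\sup_{f\in\mathcal H(\alpha,U)}EH(f,\hat f)\lesssim\delta_n, \tag{8}$$
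then, for large $n$,
$$\sup_{f\in\mathcal H(\alpha,U)}E\|\hat f-f\|^2\approx n^{-\alpha/(\alpha+d)},\qquad \sup_{f\in\mathcal H(\alpha,U)}r(f;\hat f)\approx n^{-\alpha/(2\alpha+2d)}.$$
Criterion (3) satisfies (8).

These are the minimax exponents for smoothness $\alpha/2$. The lower bounds also hold on the Sobolev classes of [1] with large enough radius, since those contain $\mathcal H(\alpha,U)$.

*Proof of Theorem 1:* Take $q_i=\alpha$ and $m_i=\lceil n^{1/(\alpha+d)}\rceil$. Some spline $s$ has $\|s-f\|_\infty\le\varepsilon:=C\delta_n$ [19, Chapter 12]. The spline $\frac12+(1-6\varepsilon)(s-\frac12)$ takes values in $[2\varepsilon,1-2\varepsilon]$ and is within $O(\varepsilon)$ of $f$. By (1), its divergence from $f$ is $O(\delta_n)$. Thus (4), with $j$ of order $1/\delta_n$, proves (8) for criterion (3).

The upper bounds follow from (8), (1) and (2). By (2), it remains to bound the regret from below. Choose $b$ so that the left side of (8) is at most $\delta_nL^b$ for large $n$. Put
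$$M=\lfloor(\delta_nL^{b+1})^{-1/\alpha}\rfloor,\qquad a=M^{-\alpha},\qquad w=4L.$$
Since $\delta_n^{-d/\alpha}=n\delta_n$, the number
$$\gamma=\Big(\frac{(M/8L)^d}{nw^d}\Big)^{1/2}$$
satisfies $\gamma\approx\sqrt{\delta_n}$. Let $\chi:[0,1]\to[0,1]$ be a fixed smooth function equal to 0 on $[0,1/3]$ and to 1 on $[2/3,1]$. Define
$$f(x)=(1-\chi(x_1))\,a\Big(2+\prod_{i=1}^d\sin 2\pi Mx_i\Big)+\chi(x_1)\Big(\frac12+\gamma\Big).$$
This function belongs to $\mathcal H(\alpha,U)$. With probability at least $3/4$,
$$\|\hat f-f\|^2\le H(f,\hat f)\le4\delta_nL^b. \tag{9}$$

*Step 1: On (9), the selected model has $m_i\ge M/(8L)$ for every $i$.*

Consider lines in direction $i$ within $\{x_1\le1/3\}$ on which all the other sine factors have absolute value at least $1/2$. These lines have measure bounded below, and each contains at least $\lfloor M/3\rfloor$ periods. In each period, $f\ge(2+2^{-d})a$ on one third and $f\le(2-2^{-d})a$ on another third.

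Along such a line, $\hat f-2a$ has at most $m_iq_i\le m_iL$ sign changes. If $m_iL<M/8$, it keeps one weak sign throughout each of at least $M/8$ periods. On a third of each of those periods, $(\sqrt{\hat f}-\sqrt f)^2\ge ca$. Hence $H(f,\hat f)\ge c'a\ge c'\delta_nL^{b+1}$, which contradicts (9) for large $n$.

*Step 2: Every sufficiently fine grid has many blocks with too few labels equal to 1.*

Fix $(\mathbf m,\mathbf q)$ in the list with all $m_i\ge M/(8L)$, and let $N=\prod m_i\le n$. The region $\{x_1\ge2/3\}$ contains $J\ge cN/w^d$ disjoint blocks with $w$ cells on each side. Each block has volume $V=w^d/N$. Set $s=(nV)^{-1/2}$, so that $\gamma\le s\le w^{-d/2}$.

For a block, let $\varphi$ be the sum of the B-splines supported in it. Then $0\le\varphi\le1$, and $\varphi=1$ on at least a fraction $2^{-d}$ of the block. Call the block *low* if
$$\sum_i\varphi(X_i)\big(Y_i-\tfrac12+s\big)<0.$$

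Temporarily let the sample size be Poisson with mean $n$. The sums for different blocks are then independent and compound Poisson. Each has jumps bounded by 1, mean at most $2\sqrt{nV}$, and variance at least $cnV$. Since $nV\ge w^d\to\infty$, the Berry–Esseen theorem shows that each block is low with probability at least some $p_0(d)>0$.

By Hoeffding's inequality, fewer than $p_0J/2$ blocks are low with probability at most $e^{-p_0^2J/2}$. Here $J$ exceeds a positive power of $n$, and there are at most $(nL)^d$ pairs $(\mathbf m,\mathbf q)$. Conditioning on the sample size being $n$ multiplies probabilities by at most $e\sqrt n$. Therefore, with probability tending to one, all these pairs have at least $p_0J/2$ low blocks. We work on this event and on (9).

*Step 3: The classifier errs in low blocks.*

Put $p=\frac12-s$, which exceeds $1/3$ for large $n$. Suppose $\hat f\ge p$ throughout a low block of the selected model. Then $\hat f-t\varphi$ belongs to that model for small $t>0$. The derivative of its log-likelihood at $t=0$ is
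$$-\sum_i\varphi(X_i)\Big(\frac{Y_i}{\hat f(X_i)}-\frac{1-Y_i}{1-\hat f(X_i)}\Big)\ge-\sum_i\varphi(X_i)\frac{Y_i-p}{p(1-p)}>0.$$
This contradicts maximality. So at least $cN/w^d$ cells in $\{x_1\ge2/3\}$ contain a point where $\hat f<\frac12-\gamma$.

By (9), on at least half of these cells the mean square of $\hat f-f$ is at most $Cw^d\delta_nL^b$. Rescale such a cell to the unit cube. There $\hat f-f$ is a polynomial with coordinate degrees below $L$. By its Legendre expansion, its supremum is at most $L^d$ times its root mean square. By Markov's polynomial inequality, its partial derivatives are at most $2L^2$ times its supremum.

Its Lipschitz constant is therefore at most $\gamma L^{b'}$ for some constant $b'$. It follows that $\hat f<1/2$ on a fraction at least $cL^{-db'}$ of the cell. Since $2f-1=2\gamma$ there, the regret is at least $c\gamma w^{-d}L^{-db'}\approx\sqrt{\delta_n}$. ∎

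### B. Risk Bounds in Terms of Resolvability

**Theorem 2.** Let $\hat f$ be given by (5) with $\lambda\ge8(L+2)$. For every list, every $P$ and $f$, and all measurable $u,v$ with values in $[0,1]$,
$$E\int_{\{v=1\}}(\hat f-f)^2dP\le17\int_{\{v>0\}}(u-f)^2dP+\frac{4\lambda K_v(u)+8}{n}. \tag{10}$$
In particular,
$$E\|\hat f-f\|^2\le\inf_u\Big\{17\|u-f\|^2+\frac{4\lambda K_1(u)+8}{n}\Big\}. \tag{11}$$
If $\|u-f\|_\infty\le\varepsilon$, then also
$$r(f;\hat f)\le16\varepsilon\,P\big(0<|f-\tfrac12|<8\varepsilon\big)+\frac{2\lambda K^\varepsilon(u)+4}{n\varepsilon}. \tag{12}$$

*Remarks:*

1) Any countable collection $\{u_k\}$ with $\sum e^{-C_k}\le1$ generates a suitable list. Let $\theta=(k_1,\dots,k_t)$ have prior weight proportional to $2^{-t}\prod_ie^{-C_{k_i}}$. Obtain $z_\theta$ from 0 by the successive updates $z\mapsto[z+u_{k_i}-\sigma(z)]_{-L}^L$. Appending $k$ is injective, so $K_1(u_k)\le C_k+\log2$. Take the $u_k$ from sup-norm $1/n$-nets of the families in [1]. Then (11) is bounded by Yang's index of resolvability, up to an absolute constant and logarithmic factors in the complexity terms.

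2) By Jensen's inequality, (10) and (11) also hold for the nonrandomized estimator $\int g_\theta\,\pi_n(d\theta)$.

*Proof of Theorem 2:* We first show that every edit satisfies
$$E\int\omega_x(|\hat f-u|)\big(|\hat f-u|-3|u-f|\big)\,dP\le\frac{2\lambda K(u,\omega)+4}{n}. \tag{13}$$
Fix $T$ and $K$ satisfying (6) and (7). We write $\mu[\cdot]$ for integration over $\theta$ against $\mu$.

*Step 1: An edit cannot raise the likelihood much on average.*

Add an independent observation $Z_{n+1}$, and define $\pi_{n+1}$ by (5) with the same list and the same $\lambda$. Let $\Delta_\theta=\ell_{T\theta}-\ell_\theta$. By (6),
$$\pi_{n+1}\Big[\exp\Big(\lambda^{-1}\sum_{i\le n+1}\Delta_\theta(Z_i)\Big)\Big]
=\frac{\pi\big[\exp(\lambda^{-1}\sum_i\ell_{T\theta}(Z_i))\big]}{\pi\big[\exp(\lambda^{-1}\sum_i\ell_\theta(Z_i))\big]}\le e^K.$$
Jensen's inequality and exchangeability give
$$E\,\pi_{n+1}[\Delta_\theta(Z_{n+1})]\le\lambda K/n. \tag{14}$$

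Fix $x$ and suppress it from the notation. Put
$$g=g_\theta,\qquad \psi=\omega(u-g),\qquad a=|u-g|,\qquad b=|u-f|.$$
Then $|\psi|=\omega(a)\le a\le1$, and $b$ does not depend on $\theta$.

As a function of the logit, the log-likelihood is 1-Lipschitz and has second derivative at least $-1/4$. Clipping the logit to $[-L,L]$ lowers it by at most $e^{-L}\le1/n$. Hence (7) implies
$$\Delta_\theta(x,y)\ge\phi_y-\frac2n,\qquad\text{where }\ \phi_y=(y-g)\psi-\frac{\psi^2}{8}.$$

Write $g_1=g$ and $g_0=1-g$, and define $f_1,f_0$ likewise. When $Z_{n+1}=(x,y)$, the density of $\pi_{n+1}$ with respect to $\pi_n$ is
$$w_y=g_y^{1/\lambda}\big/\pi_n[g_y^{1/\lambda}].$$
Thus (14) gives
$$E\int\sum_{y=0}^1f_y\,\pi_n[w_y\phi_y]\,dP\le\frac{\lambda K+2}{n}. \tag{15}$$
Without the weights $w_y$, we would have the lower bound
$$\sum_yf_y\phi_y=(f-g)\psi-\frac{\psi^2}8\ge\omega(a)\Big(\frac78a-b\Big). \tag{16}$$

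*Step 2: The weights cost only a fraction of the local error.*

For $e^{-(L+1)}\le t\le s\le1$ and $p\in[0,1]$,
$$p\log\frac st\le t\log\frac st+(L+1)|p-t|\le(L+2)\big(|s-p|+|t-p|\big),$$
because $t\log(s/t)\le s-t$. Also $s^{1/\lambda}-t^{1/\lambda}\le\lambda^{-1}\log(s/t)$.

Apply these inequalities with $p=f_y$ to the values of $g_y$ at two parameters, and average the second parameter over $\pi_n$. Since $\pi_n[g_y^{1/\lambda}]\ge e^{-1/8}$, we obtain
$$f_y|w_y-1|\le\frac{e^{1/8}}8\big(|g-f|+\pi_n[|g-f|]\big)\le\frac3{20}\big(a+\pi_n[a]+2b\big).$$

Next, $|\phi_0|+|\phi_1|\le\frac54\omega(a)$. Because $\omega$ is nondecreasing, Chebyshev's association inequality gives $\pi_n[\omega(a)]\,\pi_n[a]\le\pi_n[a\,\omega(a)]$. Consequently
$$\sum_yf_y\,\pi_n\big[|w_y-1|\,|\phi_y|\big]\le\frac38\,\pi_n[\omega(a)(a+b)].$$
Together with (16), this shows that the integrand in (15) is at least $\frac12\pi_n[\omega(a)(a-3b)]$. This proves (13).

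*Step 3: The two edits.*

For (10), we have $\omega(a)=\min(a,v)$. Consider the quantity $2\omega(a)(a-3b)+17b^2$.

- Where $v=1$, it equals $(a+b)^2+(a-4b)^2$, which is at least $(g-f)^2$.
- Where $0<v<1$, it is nonnegative, since $\omega(a)(3b-a)\le9b^2/4$.

The integrand of (13) vanishes where $v=0$. Integrating over $\{v>0\}$ proves (10), and $v\equiv1$ gives (11).

For (12), the integrand of (13) is at least $(a-3\varepsilon)_+^2$. At a misclassified point with $|f-\frac12|\ge8\varepsilon$,
$$a-3\varepsilon\ge|f-\tfrac12|-4\varepsilon\ge\tfrac12|f-\tfrac12|,$$
so $|2f-1|\le(a-3\varepsilon)^2/\varepsilon$. These points contribute at most the second term of (12). The remaining points contribute at most the first. ∎

### C. The Roles of Editing and Sampling

Neither ingredient can simply be dropped. In both examples $\lambda=8(L+2)$.

*1) Sampling without edits.* Let $P$ be uniform on two points. Put $\varepsilon=n^{-1/2}$, $\gamma=\sqrt\varepsilon/10$ and $f=(\varepsilon,\frac12+\gamma)$. Give equal prior weight to $u=(2\varepsilon,\frac12+\gamma)$ and $u'=(\varepsilon,\frac12-\gamma)$.

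Then $D(f\|u)\sim\frac12(1-\log2)\varepsilon$ and $D(f\|u')\sim0.04\varepsilon$. The log-likelihood ratio in favor of $u'$ has positive mean of order $\sqrt n$ and variance $O(\sqrt n)$. So (5) selects $u'$ with probability tending to one. The squared error is of order $n^{-1/2}$, although $\|u-f\|^2\le1/n$.

*2) Edits without sampling.* Let $m=\lfloor\sqrt n\rfloor$. Give mass $1/2$ to the point 0 and spread the rest evenly over $1,\dots,m$. Let $f(0)=0$ and $u(0)=4\lambda m/n$, and let $f=u=1/2$ elsewhere.

Give prior weight $1/2$ to $u$. Divide the other half equally among the logits
$$z_s(0)=-L,\qquad z_s(i)=cn^{-1/4}s_i,\qquad s\in\{\pm1\}^m.$$
Then apply the update $z\mapsto z+u-\sigma(z)$ a total of $k\ge0$ times, with probability $2^{-k-1}$. The resulting list has $K_1(u)\le\log2$, so the right side of (11) is $O(L^2/n)$.

The update fixes $u$. Applied to $z_s$, it raises the logit at 0 and shrinks the common amplitude elsewhere. Let $S_i$ be the sum of $2Y-1$ over the observations at $i$, and let $N$ count the observations away from 0. At amplitude $t$, the best signs gain
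$$\frac t2\sum_i|S_i|-N\log\cosh(t/2)$$
in log-likelihood over $u$ on $\{1,\dots,m\}$. With probability tending to one, $\sum|S_i|$ is of order $n^{3/4}$. For small $c$, the gain is then increasing on $[0,cn^{-1/4}]$, so updates do not help.

At the point 0, $u$ loses $(2+o(1))\lambda m$ in log-likelihood. This exceeds the extra penalty $\lambda m\log2$ of $z_s$. The mode of (5) is therefore some $z_s$, whose squared error is of order $n^{-1/2}$.

## IV. Application to Deep Neural Networks

### A. Models and Assignment of Complexity

A network on $[0,1]^d$ is a finite sequence of units. Each unit applies the ReLU or the identity to an affine combination of inputs and earlier units, with dyadic rational coefficients. The last unit is the output.

We describe the units in order. For each one, we record its activation, whether it is last, its number of nonzero terms, and the source and coefficient of each term. An earlier unit is specified by how far back it lies. Integers are written in a self-delimiting code of logarithmic length.

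Let $|\theta|$ be the length of this prefix code in bits. Take $\pi(\theta)\propto2^{-|\theta|}$, and let $z_\theta$ be the output clipped to $[-L,L]$. When a network serves as $u$ or $v$, its output is instead clipped to $[0,1]$. Appending a fixed block of units is injective, and adds a length that does not depend on $\theta$.

**Lemma 1.** There are networks of length $O(L^4)$ that approximate $\sigma$ on $[-L,L]$ and $\sigma^{-1}$ on $[1/n,1-1/n]$ within $1/n$.

*Proof:* Multiplication on $[0,1]^2$ can be computed within $n^{-C}$ using $O(L)$ dyadic weights of $O(L)$ bits each [20, Propositions 2 and 3]. Consider a power series in $t\in[0,1]$ with bounded coefficients, whose terms decay at a fixed geometric rate on the range used. Truncating it at degree $O(L)$ and computing successive powers gives accuracy $n^{-C}$ with length $O(L^3)$.

Now write
$$\sigma(z)=\sigma(-L)+\sum_{k=-L}^{L-1}\big\{\sigma(k+[z-k]_0^1)-\sigma(k)\big\}.$$
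Since $|\sigma|\le1$ on the strip $|\operatorname{Im}z|\le\pi/2$, its $i$th Taylor coefficient at $k$ is at most $(2/\pi)^i$ in absolute value.

Similarly, for $p\ge1/n$, $\log p$ is the sum over $0\le k\le\log_2n$ of $\log\big(2^k[p]_{2^{-k-1}}^{2^{-k}}\big)$. Each term has the form $\log(1-t)$ with $0\le t\le1/2$. Both functions thus require $O(L)$ series. ∎

### B. Adaptive Rates of Convergence

As in [1], $S_r(\alpha;C)$ consists of sums of functions of $r$ coordinates, each in an $L_2$ Sobolev ball of smoothness $\alpha$. We consider its members with values in $[0,1]$.

**Theorem 3.** Let $\hat f$ be drawn from (5) with the network list and $\lambda=8(L+2)$. There is an absolute constant $C_0$ such that, for all $P$ and $f$ and all networks $u,v$,
$$E\int_{\{v=1\}}(\hat f-f)^2dP\le17\int_{\{v>0\}}(u-f)^2dP+\frac{C_0L(|u|+|v|+L^4)}{n}. \tag{17}$$
The same estimator has all of the following properties, uniformly over the indicated classes.

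1) On a Hölder ball of smoothness $\beta>0$, with any $P$,
$$E\|\hat f-f\|^2\lesssim n^{-2\beta/(2\beta+d)},\qquad r(f;\hat f)\lesssim n^{-\beta/(2\beta+d)}.$$

2) On $S_r(\alpha;C)$, if $P$ has a bounded density, the corresponding rates are $n^{-2\alpha/(2\alpha+r)}$ and $n^{-\alpha/(2\alpha+r)}$.

3) In case 1), suppose also that $P(0<|f-\frac12|\le t)\le Ct^\kappa$ for all $t>0$. Then
$$r(f;\hat f)\lesssim n^{-(1+\kappa)\beta/((2+\kappa)\beta+d)}.$$

4) Suppose only that, on a fixed neighborhood of an interior point $x_0$, $f$ lies in a $\beta$-Hölder ball and $P$ has a density bounded above and away from zero. Let $Q$ be the cube centered at $x_0$ with radius $t_n=(L^5/n)^{1/(2\beta+d)}$. Then
$$\frac1{P(Q)}\,E\int_Q(\hat f-f)^2dP=O\big((L^5/n)^{2\beta/(2\beta+d)}\big).$$

The exponents in 1) and 2) are minimax [1], [2]. So is the exponent in 3), where the feature density need not be bounded below [23, Theorem 4.1]. The exponent in 4) is the classical pointwise one, and it holds however irregular $f$ is elsewhere.

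*Proof of Theorem 3:* Given $\theta$, append copies of $u$ and $v$. Then append units computing
$$z_\theta+\omega_x\big(u-\tilde\sigma(z_\theta)\big),$$
where $\tilde\sigma$ is the approximation in Lemma 1. Each clipping takes a bounded number of ReLU units. This map is injective and satisfies (7), so
$$K_v(u)\le C(|u|+|v|+L^4).$$
Likewise $K^\varepsilon(u)\le C(|u|+L^4)$ when $\varepsilon\in[1/n,1]$ is a power of two. Now (17) follows from (10).

We use two approximation results. In each, the ReLU network has depth $O(\log N)$ and $O(N\log N)$ nonzero weights, of size polynomial in $N$.

- A $\beta$-Hölder function on $[0,1]^d$ can be approximated uniformly within $O(N^{-\beta/d})$ [21, Theorem 5].
- An $\alpha$-smooth $L_2$ Sobolev function on $[0,1]^r$ can be approximated in $L_2$ within $O(N^{-\alpha/r})$ [22, Proposition 1].

For $N\le n$, the output of such a network is $n^{O(L)}$-Lipschitz in its weights. Rounding the weights to $O(L^2)$ bits therefore adds error at most $1/n$, and gives $|u|=O(NL^3)$.

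For 1) and 2), take $v\equiv1$ and $N$ of order $n^{d/(2\beta+d)}$ and $n^{r/(2\alpha+r)}$ respectively, and use (2). For 3), apply (12) with $\varepsilon$ of order $n^{-\beta/((2+\kappa)\beta+d)}$ and $N$ of order $\varepsilon^{-d/\beta}$.

For 4), choose a piecewise linear $v$ equal to 1 on $Q$ and to 0 outside the concentric cube of radius $3t_n$, with $|v|=O(L)$. Let $u$ compute the Taylor polynomial of $f$ at $x_0$ within $1/n$ before clipping, with $|u|=O(L^2)$. The right side of (17) is then $O(t_n^{2\beta+d})$, while $P(Q)\ge ct_n^d$. ∎

## V. A Fixed Penalty Coefficient

So far $\lambda$ has been of order $\log n$, as is $\lambda_k$ in (3) for models that come within $1/n$ of the boundary. Fractional posteriors are usually studied with $\lambda$ fixed [5], [6]. For classification, any fixed $\lambda>1$ suffices.

**Theorem 4.** Let $\hat f$ be drawn from (5) with the network list and any $\lambda>1$. For all $P$ and $f$,
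$$r(f;\hat f)\le C_\lambda\inf_u\Big(\|u-f\|^2+\frac{|u|+L^4}{n}\Big)^{1/2},$$
where the infimum is over networks and $C_\lambda$ depends only on $\lambda$. In particular, the classification rates in parts 1) and 2) of Theorem 3 still hold.

The proof applies the exponential moment argument of [5] conditionally on the data outside a region.

**Lemma 2.** Let $g$ take values in $(0,1)$, let $T$ satisfy (6), and let $P(B)\le1/n$. Suppose that, for every $\theta$,
$$|z_{T\theta}-\sigma^{-1}(g)|\le1/n\ \text{ on }A\setminus B,\qquad z_{T\theta}=z_\theta\ \text{ outside }A\cup B.$$
Then, with $c=\min(1/\lambda,1-1/\lambda)$,
$$EH_A(f,\hat f)\le\frac2c\Big(\frac{D_A(f\|g)}\lambda+\frac{K+L+4}{n}\Big).$$

*Proof:* We may assume $P(A)>0$. Condition on $I=\{i:X_i\in A\}$ and on the observations with $i\notin I$. Let $\pi'$ be the law (5) formed from those observations alone. Write $\ell_f,\ell_g$ for the log-likelihoods of $f,g$, and put
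$$S_\theta=\sum_{i\in I}(\ell_\theta-\ell_f)(Z_i),\qquad W=\pi'[e^{S_\theta/\lambda}],\qquad G_\theta=\frac{c\,|I|\,H_A(f,g_\theta)}{P(A)}.$$

The refined Young inequality
$$p^{1-t}q^t\le(1-t)p+tq-\min(t,1-t)(\sqrt p-\sqrt q)^2$$
shows that the conditional mean of $e^{S_\theta/\lambda+G_\theta}$ is at most 1. Integrating over $\pi'$ gives $E\{W\pi_n[e^{G_\theta}]\}\le1$. By Jensen's inequality,
$$E\pi_n[G_\theta]\le-E\log W.$$

To bound $W$, apply (6) to the integral of the full tempered likelihood. Since $-(L+1)\le\ell_\theta\le0$, the assumptions on $T$ give
$$\log W\ge-K+\frac1\lambda\Big\{\sum_{i\in I}(\ell_g-\ell_f)(Z_i)-1-(L+1)\,\#\{i:X_i\in B\}\Big\}.$$
Therefore $E\pi_n[G_\theta]\le K+nD_A(f\|g)/\lambda+L+2$.

When $|I|\ge nP(A)/2$, we have $H_A(f,g_\theta)\le2G_\theta/(cn)$. The complementary event contributes at most $2P(A)e^{-nP(A)/8}\le6/n$ to $EH_A(f,\hat f)$. Since $2/c\ge4$, the lemma follows. ∎

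*Proof of Theorem 4:* Fix $u$ and put $R=\|u-f\|^2+(|u|+L^4)/n$. We may assume $R\le1/64$. We apply Lemma 2 twice.

First let $A$ be the whole space. Take $g=[u]_\varepsilon^{1-\varepsilon}$, where $\varepsilon\in[\sqrt R,2\sqrt R]$ is a power of two. By (1), $D(f\|g)\le C\sqrt R$. By Lemma 1, a network of length $O(|u|+L^4)$ computes $\sigma^{-1}(g)$ within $1/n$. Letting $T$ be constant at that network gives
$$EH(f,\hat f)\le C_\lambda\sqrt R. \tag{18}$$

Next let $\tau=2^{-\lceil\log_2(16n)\rceil}$. Among the values $t=\frac14+i\tau$, $0\le i<n$, there is one for which $B=\{t<|u-\frac12|<t+\tau\}$ has $P(B)\le1/n$. Set
$$A=\{|u-\tfrac12|\le t\},\qquad g=[u]_{1/8}^{7/8},\qquad s=\frac{2L}\tau\big(|u-\tfrac12|-t\big)_+.$$
Let $\zeta$ be a network with values in $[-L,L]$ that computes $\sigma^{-1}(g)$ within $1/n$. Let $T$ append the units computing $[z_\theta]_{\zeta-s}^{\zeta+s}$.

The new logit equals $\zeta$ on $A$ and $z_\theta$ outside $A\cup B$, and (6) holds with $K=O(|u|+L^4)$. On $A$ we have $g=u$ and $u(1-u)\ge1/7$. Lemma 2 and (1) give
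$$EH_A(f,\hat f)\le C_\lambda R. \tag{19}$$

By (1) and (19), the regret from $A$ is at most $2\sqrt{C_\lambda R}$. Outside $A$ we have $|u-\frac12|>\frac14$, so a misclassified point satisfies $|u-f|\ge\frac18$ or $|\hat f-f|\ge\frac18$. By (18), such points have expected measure at most $64(R+C_\lambda\sqrt R)$. Adding the two contributions proves the theorem. ∎

*Remark:* For $f\in\mathcal H(\alpha,U)$, there is a network $u$ with $\|u-f\|_\infty=O(\delta_n)$ and $|u|\lesssim n\delta_n$. Repeating the first application of Lemma 2 with $\varepsilon$ of order $\delta_n$ shows that the estimators of Theorems 3 and 4 satisfy (8). They thus attain both the Hellinger rate $\delta_n$ and the minimax classification rate. By Theorem 1, no rule for choosing among the spline maximum likelihood estimators does both.

## References

[1] Y. Yang, "Minimax nonparametric classification—Part II: Model selection for adaptation," *IEEE Trans. Inform. Theory*, vol. 45, pp. 2285–2292, 1999.

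[2] Y. Yang, "Minimax nonparametric classification—Part I: Rates of convergence," *IEEE Trans. Inform. Theory*, vol. 45, pp. 2271–2284, 1999.

[3] Y. Yang and A. R. Barron, "An asymptotic property of model selection criteria," *IEEE Trans. Inform. Theory*, vol. 44, pp. 95–116, 1998.

[4] A. R. Barron and T. M. Cover, "Minimum complexity density estimation," *IEEE Trans. Inform. Theory*, vol. 37, pp. 1034–1054, 1991.

[5] T. Zhang, "From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation," *Ann. Statist.*, vol. 34, 2006.

[6] A. Bhattacharya, D. Pati, and Yun Yang, "Bayesian fractional posteriors," *Ann. Statist.*, vol. 47, 2019.

[7] M. Kwemou, M.-L. Taupin, and A.-S. Tocquet, "Model selection in logistic regression," arXiv:1508.07537, 2015.

[8] F. Abramovich and V. Grinshtein, "Model selection and minimax estimation in generalized linear models," arXiv:1409.8491, 2014.

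[9] B. Bilodeau, D. J. Foster, and D. M. Roy, "Minimax rates for conditional density estimation via empirical entropy," *Ann. Statist.*, vol. 51, 2023.

[10] Z. Zhang, L. Shi, and D.-X. Zhou, "Classification with deep neural networks and logistic loss," *J. Mach. Learn. Res.*, vol. 25, 2024.

[11] T. Bos and J. Schmidt-Hieber, "Convergence rates of deep ReLU networks for multiclass classification," *Electron. J. Statist.*, vol. 16, 2022.

[12] J. Arbel, G. Gayraud, and J. Rousseau, "Bayesian optimal adaptive estimation using a sieve prior," *Scand. J. Statist.*, vol. 40, 2013.

[13] M. Hoffmann, J. Rousseau, and J. Schmidt-Hieber, "On adaptive posterior concentration rates," *Ann. Statist.*, vol. 43, 2015.

[14] V. Ročková and J. Rousseau, "Ideal Bayesian spatial adaptation," *J. Amer. Statist. Assoc.*, vol. 119, 2024.

[15] J. Błasiok, P. Gopalan, L. Hu, A. T. Kalai, and P. Nakkiran, "Loss minimization yields multicalibration for large neural networks," in *Proc. ITCS*, 2024.

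[16] J. Błasiok, P. Gopalan, L. Hu, and P. Nakkiran, "When does optimizing a proper loss yield calibration?" in *Proc. NeurIPS*, 2023.

[17] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *Proc. FOCS*, 2007.

[18] O. Bousquet and A. Elisseeff, "Stability and generalization," *J. Mach. Learn. Res.*, vol. 2, 2002.

[19] L. L. Schumaker, *Spline Functions: Basic Theory*. New York: Wiley, 1981.

[20] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," *Neural Networks*, vol. 94, 2017.

[21] J. Schmidt-Hieber, "Nonparametric regression using deep neural networks with ReLU activation function," *Ann. Statist.*, vol. 48, 2020.

[22] T. Suzuki, "Adaptivity of deep ReLU network for learning in Besov and mixed smooth Besov spaces: Optimal rate and curse of dimensionality," in *Proc. ICLR*, 2019.

[23] J.-Y. Audibert and A. B. Tsybakov, "Fast learning rates for plug-in classifiers," *Ann. Statist.*, vol. 35, pp. 608–633, 2007.
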